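\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[a4paper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ck}{\mathcal{C}^k}
\newcommand{\mls}[1]{s^{\mathrm{MLS}}_{#1}}
\DeclareMathOperator{\vol}{vol}

\title{Moving Least Squares on Random Samples: A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving Least Squares (MLS) is classically analyzed on quasi-uniform point sets,
and random samples are not quasi-uniform. Tapiro Moshe, Aizenbud and Sober showed
that the classical rate holds nevertheless: for MLS of degree $k-1$ on $n$
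i.i.d.\ points with fill distance $h_n$, the error in a differential operator of
order $m<k$ at a given point is $O(h_n^{k-m})$, outside an event of polynomially
small probability. We give a short and self-contained proof. It rests on the fact
that finitely many small balls each receive a fixed share of the samples in the
local window. No shape functions are used, and no matrix is compared with its
expectation. The argument covers boundary points, weights of arbitrarily small
support, and the dependence of the bandwidth on the sample.
\end{abstract}

\section{Introduction}

Moving Least Squares (MLS) approximates a function by fitting a weighted
least-squares polynomial around each point and evaluating it at that point. The
same fit is known in statistics as local polynomial regression
\cite{stone}. In both fields, the analysis depends on keeping the local Gram
matrix well conditioned.

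In approximation theory this is usually ensured by quasi-uniformity, which bounds
the number of points in each window. Under that assumption Levin \cite{levin}
obtained the approximation order of MLS, and Mirzaei \cite{mirzaei} that of its
derivatives. Lipman \cite{lipman} showed that without it the Lebesgue constant
can grow with the number of points. Stability can be restored by Voronoi weights
\cite{lipman} or by thinning the point set \cite{krieg}, but both remedies change
the approximant.

Tapiro Moshe, Aizenbud and Sober \cite[Theorem~2]{tas} obtained the derivative
estimate for the unmodified method on an i.i.d.\ sample. Their proof estimates
the fill distance from above and the local sample count from both sides. It
applies Bernstein's inequality to the entries of the Gram matrix and of its
derivatives, compares eigenvalues with those of the mean matrix, and carries the
resulting probabilities through the derivatives of the inverse matrix and of the
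shape functions.

The purpose of this paper is to prove that theorem more simply. The Gram matrix
does not have to be close to its mean. It only has to dominate a multiple of the
number of samples in the window. By compactness, this reduces to comparing
finitely many pairs of sample counts, and each comparison is one use of Markov's
inequality. The failure probabilities form a geometric series over dyadic scales,
so one event serves all bandwidths and the decay rate of $h_n$ need not be
bounded from above. The rest of the proof is deterministic. This also settles a
point left implicit in \cite{tas}, where concentration bounds for a fixed radius
of order $(\log n/n)^{1/d}$ are applied at a radius determined by the sample.

The individual devices are known. Bounding a random quadratic form from below by
counting is the idea of the small-ball method of Koltchinskii and Mendelson
\cite{km}, and our finite family of balls is a variant of a norming set
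\cite[Chapter~3]{wendland}. Dyadic blocks of bandwidths were used for local
polynomials by Dony, Einmahl and Mason \cite{dem}, whose invertibility result
concerns windows with many more than $\log n$ samples. Reznikov and Saff
\cite{rs} bound the fill distance from below by finding an empty ball. The
deterministic step uses scaled monomials, a Taylor polynomial and Leibniz's rule,
as in \cite{mirzaei} (see also \cite{zuppa}), and the normalization by the local
sample count is as in \cite{stone,tas}. No result of these works is assumed
below.

\section{Preliminaries}

We work in the setting of \cite{tas}. Throughout, $B(x,r)$ is a closed Euclidean
ball and $\Omega\subset\R^d$ is compact.

\begin{definition}\label{def:cone}
The set $\Omega$ satisfies an \emph{interior cone condition} if there are
$\theta\in(0,\pi/2)$ and $r>0$ such that each $x\in\Omega$ has a unit vector
$\xi$ with
\[
 x+\{z\in B(0,r): z^\top\xi\ge\|z\|\cos\theta\}\subseteq\Omega .
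\]
\end{definition}

\begin{definition}\label{def:nice}
A distribution on $\Omega$ is \emph{nicely behaving} if it has a Lebesgue density
that lies, on $\Omega$, between two constants $0<\underline c\le\bar c<\infty$.
\end{definition}

For points $x_1,\dots,x_n\in\Omega$, the fill distance and the sample count of a
set $E$ are
\[
 h_n=\sup_{x\in\Omega}\min_i\|x-x_i\|,\qquad N(E)=\#\{i:x_i\in E\}.
\]
Fix $k\ge1$, any $s>0$, and a nonnegative weight $\Phi\in\Ck(\R^d)$ supported in
$B(0,s)$. Let $\Pi_{k-1}^d$ be the space of polynomials of degree at most $k-1$.
The MLS approximant of $f:\R^d\to\R$ with bandwidth $h$ is
\begin{equation}\label{eq:mls}
 \mls{h}(x)=p_x^*(x),\qquad
 p_x^*=\operatorname*{argmin}_{p\in\Pi_{k-1}^d}
 \sum_{i=1}^n\Phi\Big(\frac{x-x_i}{h}\Big)\big(p(x_i)-f(x_i)\big)^2 ,
\end{equation}
wherever the minimizer is unique. We write $v(z)=(z^\alpha)_{|\alpha|<k}$ for the
column vector of monomials, and
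$|f|_{\Ck(B)}=\max_{|\alpha|=k}\sup_B|\partial^\alpha f|$.

For \eqref{eq:mls} to make sense, the weight must be positive on some part of the
domain.

\begin{definition}\label{def:weight}
The weight is \emph{nondegenerate at} $\hat x\in\Omega$ if there are $r>0$ and an
open set $\Gamma\subseteq\R^d$, with $t\Gamma=\Gamma$ for all $t>0$, such that
\[
 \hat x+(\Gamma\cap B(0,r))\subseteq\Omega
 \qquad\text{and}\qquad \Phi(-z)>0\ \text{ for some } z\in\Gamma .
\]
\end{definition}

\begin{remark}
At an interior point this says only that $\Phi\not\equiv0$; take $\Gamma=\R^d$.
By the cone condition, it holds at every point of $\Omega$ if $\Phi(0)>0$, or if
$\Phi$ is radial and nonzero. The condition is tacit in \cite{tas}: the proof of
Lemma~7 there uses $\int\Phi p^2>0$ for nonzero polynomials $p$, and boundary
points are referred to the cone. It cannot be omitted. If $\Omega=[0,1]$,
$\hat x=0$ and $\Phi$ is supported in $(0,s)$, then all weights in
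\eqref{eq:mls} vanish at $\hat x$.
\end{remark}

\section{Main Results}

The first statement is Theorem~2 of \cite{tas}.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n$ be i.i.d.\ with a nicely behaving distribution on a compact
set $\Omega$ satisfying an interior cone condition. Let $\hat x\in\Omega$, let
$\Phi$ be nondegenerate at $\hat x$, and let $f$ be of class $\Ck$ near $\hat x$.
Let $Q=\sum_{|\alpha|\le m}q_\alpha\partial^\alpha$ with $m<k$. Then there are
$\mathcal K,C,c>0$, independent of $n$, such that with probability at least
$1-Cn^{-c}$ the function $\mls{h_n}$ is well defined and $\Ck$ near $\hat x$, and
\begin{equation}\label{eq:main}
 \big|Q\mls{h_n}(\hat x)-Qf(\hat x)\big|<\mathcal K\,h_n^{k-m}.
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{sec:proof}. The same event gives an
unconditional counterpart of the smoothness result \cite[Theorem~3]{tas}, which
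we derive in Section~\ref{sec:smooth}.

\begin{theorem}\label{thm:smooth}
Under the same assumptions there is $\delta>0$, independent of $n$, such that
$\mls{h_n}$ is well defined and $\Ck$ on $B(\hat x,\delta h_n)$ with probability
at least $1-Cn^{-c}$.
\end{theorem}

\section{From random samples to a deterministic inequality}

This section contains all the probability in the paper. Translate so that
$\hat x=0$, and fix $\Gamma$ and $r$ as in Definition~\ref{def:weight}. Decrease
$r$ so that $r\le s$ and $f$ is $\Ck$ in a neighborhood of $B(0,r)$, and put
\[
 h_0=r/s\le1 .
\]
We first place $h_n$ in a wide deterministic interval, and then treat all
bandwidths in that interval together.

\begin{lemma}\label{lem:fill}
Define $\rho_n$ by $\bar c\,\vol B(0,\rho_n)=\dfrac{\log n}{8n}$. Then
$P(h_n\notin[\rho_n,h_0])=O(n^{-1/4})$.
\end{lemma}

\begin{proof}
Cover $\Omega$ by finitely many balls of radius $h_0/2$ centered in $\Omega$. Each
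has positive probability, by the cone condition. If $h_n>h_0$, one of them
contains no sample, and this has exponentially small probability.

Since $\Omega$ contains a cube and $\rho_n^{-d}\asymp n/\log n$, for large $n$ it
contains at least $\sqrt n$ disjoint balls of radius $\rho_n$. Their
probabilities satisfy $p_j\le(\log n)/(8n)\le1/2$. Let $Z$ be the number of these
balls that contain no sample. Then
\[
 \E Z=\sum_j(1-p_j)^n\ge\sum_j e^{-2np_j}\ge n^{1/4}.
\]
The events that two different balls are empty are negatively correlated, because
$(1-p_j-p_l)^n\le(1-p_j)^n(1-p_l)^n$. Hence $\operatorname{Var}Z\le\E Z$, and
Chebyshev's inequality gives
\[
 P(h_n<\rho_n)\le P(Z=0)\le 1/\E Z\le n^{-1/4}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
There are $\lambda,C_1,c_1>0$ such that, for every $n$ and every
$\rho\in(0,h_0]$, the following holds with probability at least
$1-C_1e^{-c_1n\rho^d}$. For all $h\in[\rho,h_0]$,
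\begin{equation}\label{eq:key}
 \sum_{i=1}^n\Phi(-x_i/h)\,\big(u^\top v(x_i/h)\big)^2
 >\lambda\,N\big(B(0,2sh)\big)\qquad\text{for all unit vectors }u .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: finitely many balls.} For $\|u\|=1$ and $t\in[1,2]$, let
\[
 g_{u,t}(z)=\Phi(-tz)\,\big(u^\top v(tz)\big)^2\ge0 .
\]
The set $\{z\in\Gamma:\Phi(-tz)>0\}$ is open and nonempty, and a nonzero
polynomial cannot vanish on all of it. So $g_{u,t}$ is positive at some point of
$\Gamma$. By continuity, $g_{u',t'}$ is bounded below by a positive constant on a
ball in $\Gamma$ around that point, uniformly for $(u',t')$ near $(u,t)$. This
ball lies in $B(0,s)$, since $g_{u,t}$ vanishes outside $B(0,s)$. The pairs
$(u,t)$ form a compact set. Hence there are $\varepsilon>0$ and balls
$U_1,\dots,U_L\subseteq\Gamma\cap B(0,s)$ of positive radius such that
\begin{equation}\label{eq:minorant}
 \text{for every $(u,t)$ there is an $l$ with}\quad
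 g_{u,t}\ge\varepsilon\one_{U_l}.
\end{equation}

\emph{Step 2: each ball gets its share.} Put
\[
 \kappa=\underline c\,\min_l\vol U_l,\qquad
 \gamma=\frac{\kappa}{8\bar c\,\vol B(0,2s)}\le1 .
\]
Fix $l$ and $0<R\le h_0$, and let $E=RU_l$ and $D=B(0,2sR)$. Then
$E\subseteq\Gamma\cap B(0,r)\subseteq\Omega$, so $P(x_1\in E)\ge\kappa R^d$,
while $2\gamma P(x_1\in D)\le\kappa R^d/4$. Pointwise,
\[
 e^{\gamma\one_D-\one_E}\le(1+2\gamma\one_D)(1-\tfrac12\one_E)
 \le1+2\gamma\one_D-\tfrac12\one_E .
\]
By Markov's inequality and independence,
\begin{equation}\label{eq:share}
 P\big(N(E)\le\gamma N(D)\big)\le\E\,e^{\gamma N(D)-N(E)}
 \le(1-\kappa R^d/4)^n\le e^{-\kappa nR^d/4}.
\end{equation}

\emph{Step 3: all bandwidths.} Let $R_1<R_2<\dots$ be those of the numbers
$h_0,h_0/2,h_0/4,\dots$ that are at least $\rho$. Then $R_j^d\ge j\rho^d$. Put
$q=e^{-\kappa n\rho^d/4}$. By \eqref{eq:share}, outside an event of probability
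at most $\min\{1,L\sum_{j\ge1}q^j\}\le2Lq$, we have
\[
 N(R_jU_l)>\gamma N\big(B(0,2sR_j)\big)\qquad\text{for all $j$ and $l$}.
\]
Given $h\in[\rho,h_0]$ and $u$, choose $j$ with $t=R_j/h\in[1,2]$, and then $l$
as in \eqref{eq:minorant}. The left side of \eqref{eq:key} equals
\[
 \sum_{i=1}^n g_{u,t}(x_i/R_j)\ge\varepsilon N(R_jU_l)
 >\varepsilon\gamma\,N\big(B(0,2sh)\big).
\]
This proves the lemma with $\lambda=\varepsilon\gamma$, $C_1=2L$ and
$c_1=\kappa/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin with a single partial derivative. The following lemma is deterministic
and applies to any point set.

\begin{lemma}\label{lem:det}
Suppose that \eqref{eq:key} holds for a bandwidth $h\le h_0$. Then $\mls{h}$ is
well defined and $\Ck$ near $0$, and
\[
 \big|\partial^\alpha\mls{h}(0)-\partial^\alpha f(0)\big|
 \le K\,|f|_{\Ck(B(0,sh))}\,h^{k-|\alpha|}\qquad(|\alpha|<k),
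\]
where $K$ depends only on $d,k,s,\Phi$ and $\lambda$.
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $d,k,s,\Phi,\lambda$. Put
\[
 z_i=x_i/h,\qquad N=N\big(B(0,2sh)\big),\qquad M=|f|_{\Ck(B(0,sh))}\,h^k .
\]
The left side of \eqref{eq:key} is positive, so $N\ge1$. Let $T$ be the Taylor
polynomial of $f$ at $0$ of degree $k-1$, so that $|f-T|=O(M)$ on $B(0,sh)$.

In \eqref{eq:mls} take $x=hy$ and write the unknown polynomial as
$p=T+a^\top v(\cdot/h)$. The normal equations are $G(y)a=b(y)$, where
\[
 G(y)=\frac1N\sum_{i=1}^n\Phi(y-z_i)\,v(z_i)v(z_i)^\top,\qquad
 b(y)=\frac1N\sum_{i=1}^n\Phi(y-z_i)\,v(z_i)\,(f-T)(x_i).
\]
Both are $\Ck$ in $y$, and \eqref{eq:key} says that the smallest eigenvalue of
$G(0)$ exceeds $\lambda$. On the open set where $G(y)$ is positive definite, which
contains $0$, the minimizer $a(y)=G(y)^{-1}b(y)$ is unique and $\Ck$, and
\begin{equation}\label{eq:rep}
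 \mls{h}(hy)-T(hy)=a(y)^\top v(y).
\end{equation}

Only terms with $\|z_i\|\le s$ contribute to the derivatives of $G$ and $b$ at
$0$, and there are at most $N$ of them. Therefore
\[
 \partial^\beta G(0)=O(1),\qquad \partial^\beta b(0)=O(M)\qquad(|\beta|<k).
\]
Leibniz's rule, applied to $Ga=b$, gives
\[
 G(0)\,\partial^\alpha a(0)=\partial^\alpha b(0)
 -\sum_{\beta\le\alpha,\ \beta\ne\alpha}\binom\alpha\beta\,
 \partial^{\alpha-\beta}G(0)\,\partial^\beta a(0).
\]
Since $\|G(0)^{-1}\|\le1/\lambda$, induction on $|\alpha|$ yields
$\partial^\alpha a(0)=O(M)$ for all $|\alpha|<k$. Now differentiate
\eqref{eq:rep} at $y=0$ and use $\partial^\alpha T(0)=\partial^\alpha f(0)$:
\[
 h^{|\alpha|}\big(\partial^\alpha\mls{h}(0)-\partial^\alpha f(0)\big)
 =\partial^\alpha(a^\top v)(0)=O(M). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By enlarging $C$ we may assume that $n$ is large, so that $0<\rho_n\le h_0$. Apply
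Lemma~\ref{lem:fill}, and Lemma~\ref{lem:count} with $\rho=\rho_n$. Since
$n\rho_n^d$ is a fixed positive multiple of $\log n$, their failure probabilities
add up to at most
\[
 O(n^{-1/4})+C_1e^{-c_1n\rho_n^d}\le Cn^{-c}.
\]
When neither fails, $h_n\le h_0\le1$ and \eqref{eq:key} holds with $h=h_n$.
Lemma~\ref{lem:det} then gives
\[
 \big|Q\mls{h_n}(0)-Qf(0)\big|
 \le\Big(K\,|f|_{\Ck(B(0,r))}\sum_{|\alpha|\le m}|q_\alpha|\Big)\,h_n^{k-m}.
\]
Any $\mathcal K$ larger than the expression in parentheses satisfies
\eqref{eq:main}.
\end{proof}

\begin{remark}[Dependence on the point]
Suppose that $f\in\Ck(\R^d)$, and that $\Phi(0)>0$ or $\Phi$ is radial and
nonzero. Then $\mathcal K,C,c$ can be chosen independently of $\hat x\in\Omega$.
Indeed, the point enters the constants only through $\Gamma$, $r$ and
$|f|_{\Ck(B(\hat x,r))}$. The cone condition provides a common $r$, and the
seminorm is bounded because $\Omega$ is compact. Finitely many sets $\Gamma$
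suffice: take the open cones of half-angle $\theta/2$ around a finite
$\theta/2$-net of directions. Every cone of half-angle $\theta$ contains one of
them.
\end{remark}

\section{Smoothness near the Evaluation Point}\label{sec:smooth}

It remains to measure the neighborhood on which \eqref{eq:rep} is valid.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Work on the event used for Theorem~\ref{thm:main}, with the notation of
Lemma~\ref{lem:det} and $h=h_n$. For $\|y\|\le s$, only the $N$ points with
$\|z_i\|\le2s$ contribute to $G(y)$. Hence $\|G(y)-G(0)\|\le C_2\|y\|$ there, with
$C_2>0$ depending only on $d,k,s,\Phi$. So $G(y)$ is positive definite for
$\|y\|\le\delta=\min\{s,\lambda/(2C_2)\}$, and \eqref{eq:rep} shows that
$\mls{h_n}$ is well defined and $\Ck$ on $B(0,\delta h_n)$.
\end{proof}

\section{Conclusion}

The derivative estimate and the local smoothness of MLS on random samples both
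follow from the single inequality \eqref{eq:key}. It holds as soon as finitely
many balls each contain a fixed share of the nearby samples, however closely
those samples cluster. The fill distance enters only through
Lemma~\ref{lem:fill}. By Lemmas~\ref{lem:count} and~\ref{lem:det}, the error is
$O(h^{k-m})$ for every bandwidth $h\in[\rho,h_0]$, chosen from the data in any
way, with probability at least $1-C_1e^{-c_1n\rho^d}$.

\end{document}
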